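# Online Scheduling for Cooperative Multi-Hop Cognitive Radio Networks under Arbitrary Channel Variation: Buffer Size and Network Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a cooperative cognitive radio network in which $N$ secondary users (SUs) relay the packets of a backlogged primary user (PU). Link availability, interference and SU rates change arbitrarily. How large must the relay buffers be for an online scheduler to earn a $1-\epsilon$ fraction of the weighted PU and SU throughput of a clairvoyant scheduler with buffers $B$?

We show that the answer is governed by the *width* $w$ of the relay graph, which is its bandwidth up to a factor of two. A deterministic centralized algorithm needs buffers of size $O(Bw\epsilon^{-1}\log^8(2N/\epsilon))$. For $\epsilon\le1/200$, and when the PU endpoints may be linked to any relay, every online scheduler needs $\Omega(Bk/\epsilon)$ on a $k$-clique, $\Omega(Bk)$ on a $k\times k$ grid, and $\Omega(B(w/\log^4 2N)^{1/3})$ on every graph. At fixed small $\epsilon$, a polylogarithmic buffer overhead is therefore possible exactly for graphs of polylogarithmic width. On fixed routes, the overhead is polylogarithmic in the hop count.

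## 1. Introduction

In a cooperative cognitive radio network (CRN), SUs give up airtime and memory to carry PU traffic. Xue and Ekici [1] designed back-pressure algorithms [2] for such networks, in the line of the finite-buffer methods of [3, 4]. For adaptive routing in a static network, they obtain an $\epsilon$-optimal utility with PU buffers $O(N/\epsilon)$ and delay $O(N^2/\epsilon)$. They treat fixed routes separately, aiming at delay linear in the hop count.

Two questions remain. Is the factor $N$ necessary, and what does freedom in routing cost in memory? We address them for channels that obey no statistical model, a natural setting when spectrum and relays come and go.

Scheduling under arbitrary variation has been studied in [5]–[9]. The closest result is that of Awerbuch, Brinkmann and Scheideler [8]. Their balancing algorithm attains a $1-\epsilon$ fraction of the clairvoyant throughput with buffers larger by a factor $O(\bar H/\epsilon)$, where $\bar H$ is the mean route length of the optimum. We know of no earlier guarantee of this kind that is sublinear in the route length. In a related asynchronous model with equal buffers, Bunn and Ostrovsky [9] show that a throughput loss by a factor of order $N$ is unavoidable. The small-buffer results of [10] assume stationary statistics, and those of [11] concern static grids and lose polylogarithmic factors in throughput.

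Our contributions are as follows.

1. We give an online algorithm whose buffer overhead is $w/\epsilon$ up to logarithms. It moves whole packets, drops none, and competes with routes of any length.
2. We prove lower bounds that match up to logarithms on fully connected corridors of every width and, at fixed $\epsilon$, on square grids.
3. At fixed small $\epsilon$, we characterize the relay graphs that admit polylogarithmic overhead.
4. We extend the algorithm to many flows with separate queues, including fixed routes.

The objective throughout is a weighted sum of throughputs. We do not treat the concave utilities, minimum-utility constraint or proportional rewards of [1].

Several ideas are borrowed. Charging for the motion of prices resembles the analysis of metrical task systems [12]. Bid–ask spreads and shadow prices come from markets with transaction costs [13]. Our random hierarchy adapts randomized search trees [14], and our first lower bound sweeps the relays in sorted order, as in [9]. The only non-elementary theorem we quote is Feige's bandwidth bound [15].

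Section 2 gives the model. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bounds. Section 5 treats multiple flows, and Section 6 concludes.

## 2. Network Model

### 2.1 Network Elements and Constraints

The relays form an undirected graph $G=(V,E)$ with $|V|=N$. The PU source $s$ is backlogged, and the PU destination is $d$. The *PU links* are both orientations of every edge of $G$, together with $(s,v)$ and $(v,d)$ for all $v\in V$. Each relay also has an *SU link* for its own backlogged traffic.

At the start of slot $t$, the scheduler learns a nonempty family $\mathcal I(t)$ of feasible link sets and a value $\theta_v(t)\ge0$ for each SU link. We assume only that $\mathcal I(t)$ is closed under taking subsets, and that each relay lies on at most one link of a feasible set. Any time-varying conflict graph is allowed, and a link may be unavailable forever.

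The *width* $w$ of $G$ is the least integer for which $V$ can be partitioned into a sequence of layers of size at most $w$, with every edge inside one layer or between consecutive layers. If $G$ has bandwidth $b\ge1$, then $w\le b\le2w-1$. A path has width $1$, and a $k\times k$ grid has width at most $k$.

Fix such a partition with no empty layer, and let $\ell(v)$ be the layer of $v$. Put $h_{uv}=|\ell(u)-\ell(v)|$ for two relays, and $h_{uv}=0$ if one of the nodes is $s$ or $d$.

### 2.2 Queueing Structure and Benchmark

An active PU link moves one packet. The sender must hold a packet and the receiver must have room. Relays start empty and never drop packets.

The utility $R(T)$ is the number of PU packets delivered in slots $0,\dots,T-1$, plus the values of all SU links activated in those slots. Let $R_B^*(T)$ be the largest utility attainable with full knowledge of the future and $B\ge1$ packets of buffer per relay.

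Define $q^*(G,B,\epsilon)$ as the least buffer size with which some online, possibly randomized, scheduler guarantees
$$\mathbb E\,R(T)\ge(1-\epsilon)R_B^*(T)-A \tag{1}$$
for every input and every $T$. The constant $A$ may depend on neither.

## 3. Online Algorithm for the CRN

Back-pressure gives each relay a price determined by its own backlog. A clairvoyant scheduler can profit from every fluctuation of these prices. We instead keep a virtual queue for every *pair* of nodes and give it friction, which pays for the fluctuations.

### 3.1 Virtual Queues and Parameters

For $0<\epsilon\le1/2$, set
$$L=\lceil\log_2(2N/\epsilon)\rceil,\qquad n=560L^2,\qquad \alpha=\frac1{2n},\qquad \eta=\frac{\epsilon}{5n}.$$
For $x\ge0$, define
$$\rho(x)=\frac{x^\alpha}{x^\alpha+\epsilon},\qquad \omega(x)=x\rho(x),\qquad \zeta(x)=x\rho(x)^2,$$
$$\chi(x)=\big[\epsilon\,(e^{[x-1]^+}-1)\big]^{1/\alpha},\qquad \Phi(x)=\int_0^x\chi(z)\,dz .$$
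Extend $\omega,\zeta,\chi,\Phi$ to odd functions. Note that $\chi$ vanishes on $[-1,1]$.

Since $d\ln\rho/d\ln x=\alpha(1-\rho)$, the derivatives of $\ln\omega$ and $\ln\zeta$ with respect to $\ln x$ lie in $[1,2]$. In particular $\omega',\zeta'\le2\rho$. If $x=\chi(\sigma)>0$, then $d\Phi(\sigma)=\alpha\rho(x)\,dx$. Hence, between any two values of $\sigma$,
$$|\Delta\omega(\chi(\sigma))|\le\frac2\alpha|\Delta\Phi(\sigma)|,\qquad |\Delta\zeta(\chi(\sigma))|\le\frac2\alpha|\Delta\Phi(\sigma)|. \tag{2}$$

Let $\mathcal P$ be the set of unordered pairs of distinct nodes other than $\{s,d\}$. Each pair has a real virtual queue $\sigma_{uv}=-\sigma_{vu}$, with $\sigma(-1)=0$, and a weight
$$c_{uv}=\frac{4C_1BL^2}{\alpha\eta\,(1+h_{uv})}.$$
Here $C_1\ge1$ is the absolute constant of Lemma 2 below. Let $\sigma_M=1+\ln(1+2/\epsilon)$, and let $q$ be the least even integer with
$$q\ge2+2\sigma_M\max_{v\in V}\sum_uc_{uv}.$$
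Since $\sum_u(1+h_{uv})^{-1}=O(wL)$, we have $q=O(BwL^8/\epsilon)$.

Each relay starts with $q/2$ place-holder packets, as in [16]. The backlog $U_v(t)$ counts real packets and place-holders. A scheduled sender with no real packet passes on a place-holder, which requires no transmission.

### 3.2 The Algorithm

**1) Virtual Queue Controller.** Choose $\sigma(t)$ to minimize
$$\sum_{\mathcal P}c_{uv}\Big(|\Phi(\sigma_{uv})|+\eta\,|\Phi(\sigma_{uv})-\Phi(\sigma_{uv}(t-1))|\Big)-\sum_{v\in V}c_{vd}\sigma_{vd}+\sum_{v\in V}[E_v]^+, \tag{3}$$
where $E_v=q/2-U_v(t)-\sum_uc_{uv}\sigma_{uv}$. We call $\hat g_{uv}(t)=\chi(\sigma_{uv}(t))$ the *quote* of $(u,v)$.

**2) Link Scheduler.** Give PU link $(u,v)$ the weight $\omega(\hat g_{uv}(t))$, and give each SU link its value. Activate a maximum-weight set $x(t)\in\mathcal I(t)$ that contains no PU link of nonpositive weight. This also controls admission, through the links $(s,v)$.

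The bracketed term in (3) has subdifferential
$$\chi(\sigma)+\eta|\chi(\sigma)|\operatorname{sgn}(\sigma-\sigma(t-1)),\qquad \operatorname{sgn}0=[-1,1].$$
This is nondecreasing, so (3) is convex. It also grows superlinearly, so a minimizer exists.

The optimality conditions provide *prices* $\pi_v(t)\in[0,1]$, with $\pi_v=1$ if $E_v>0$ and $\pi_v=0$ if $E_v<0$. Put $\pi_s=0$, $\pi_d=1$ and $g_{uv}=\pi_v-\pi_u$. Then
$$g_{uv}(t)\in\hat g_{uv}(t)+\eta|\hat g_{uv}(t)|\operatorname{sgn}\big(\sigma_{uv}(t)-\sigma_{uv}(t-1)\big). \tag{4}$$
In particular, $g_{uv}$ and $\hat g_{uv}$ have the same sign.

**Proposition 1.** *For every relay $v$ and every $t$, $0\le U_v(t)\le q$.*

*Proof.* By (4), $|\hat g_{uv}|\le2$, so $|\sigma_{uv}|\le\sigma_M$. If $U_v=q$, then $E_v<0$ and $\pi_v=0$, so no link into $v$ has positive weight. If $U_v=0$, then $\pi_v=1$, so no link out of $v$ has positive weight. A backlog changes by at most one per slot, and the claim follows by induction. ∎

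**Theorem 1.** *In the model of Section 2, let $G$ have width $w$ and let $0<\epsilon\le1/2$. For every input and every $T$, the algorithm achieves*
$$R(T)\ge(1-6\epsilon)R_B^*(T)-A,$$
*where $A$ is independent of the input and of $T$. Consequently,*
$$q^*(G,B,\epsilon)=O\!\left(\frac{Bw}{\epsilon}\log^8\frac{2N}{\epsilon}\right).$$

*Remark 1 (Backlog and Delay).* The total PU backlog never exceeds $Nq$. If the PU throughput is $\lambda>0$, Little's theorem bounds the mean end-to-end delay by $Nq/\lambda$. For bounded width, this bound is nearly linear in $N$.

*Remark 2 (Complexity).* Each slot requires one maximum-weight schedule, as in [1], and the exact solution of one convex program with $O(N^2)$ variables. Both steps are centralized. We have not optimized the constants or the power of the logarithm.

### 3.3 Proof of Theorem 1

We use two lemmas. Write $\Delta f(t)=f(t+1)-f(t)$, let sums over $t$ run from $0$ to $T-1$, and let $e$ range over PU links. Define the accumulated friction
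$$F=\frac\eta2\sum_t\sum_{\mathcal P}c_{uv}\,|\Delta\Phi(\sigma_{uv}(t))|.$$

**Lemma 1.** *The number $J$ of delivered packets, including place-holders, satisfies*
$$J\ge(1-\eta)\sum_t\sum_{e\in x(t)}\omega(\hat g_e(t))+F-A_0,$$
*where $A_0$ depends only on the initial state.*

*Proof.* Packet conservation gives
$$J=\sum_t\sum_{e\in x(t)}g_e(t+1)-\sum_t\langle\pi(t+1),\Delta U(t)\rangle .$$
By the definition of $E_v$,
$$-\langle\pi(t+1),\Delta U(t)\rangle=\langle\pi(t+1),\Delta E(t)\rangle+\sum_{\mathcal P}c_{uv}\,g_{uv}(t+1)\,\Delta\sigma_{uv}(t).$$
We have $\pi_v(t+1)E_v(t+1)=[E_v(t+1)]^+$ and $\pi_v(t+1)E_v(t)\le[E_v(t)]^+$. So the first term on the right is at least $\sum_v\Delta[E_v(t)]^+$, which telescopes.

For the second term, orient a pair whose virtual queue changes so that $\sigma(t+1)<\sigma(t)$. By (4) and monotonicity,
$$-g(t+1)\ge-\chi(z)+\eta|\chi(z)|\qquad\text{for }z\in[\sigma(t+1),\sigma(t)].$$
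Integration gives
$$g(t+1)\,\Delta\sigma\ge\Delta|\Phi(\sigma)|+\eta\,|\Delta\Phi(\sigma)|. \tag{5}$$

Suppose that $e\in x(t)$ and $g_e(t+1)<0$. Then $\sigma_e(t)>1$ and $\sigma_e(t+1)<-1$. The integration range contains $[-1,1]$, where $\chi=0$, so (5) holds with an additional $2|g_e(t+1)|$ on the right. Since $c_e\ge1$, this covers the negative term $g_e(t+1)$. Therefore
$$J\ge\sum_t\sum_{e\in x(t)}[g_e(t+1)]^++2F-A_0 .$$

Finally, (4) and (2) give
$$[g_e(t+1)]^+\ge(1-\eta)\,\omega(\hat g_e(t+1))\ge(1-\eta)\,\omega(\hat g_e(t))-\frac2\alpha|\Delta\Phi(\sigma_e(t))|.$$
Every link has $h_e\le1$, so $2/\alpha\le\eta c_e/2$. The subtracted terms thus total at most $F$. ∎

Call $(\pi,\hat g)$ *admissible* if $\pi\in[0,1]^V$, $\pi_s=0$, $\pi_d=1$, the quotes are antisymmetric, and $|g_{uv}-\hat g_{uv}|\le\eta|\hat g_{uv}|$ on $\mathcal P$. By (4), the algorithm's pair is always admissible.

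Friction controls the motion of the quotes, but quotes need not be differences of node prices. The next lemma replaces them by true differences. It is the main step of the proof.

**Lemma 2 (Shadow Prices).** *There are an absolute constant $C_1$ and a map from admissible pairs to vectors $\bar p\in[0,1]^V$, extended by $\bar p_s=0$ and $\bar p_d=1$, with the following properties.*

*(i) For every PU link $(u,v)$, $\ \bar p_v-\bar p_u\le e^{5\epsilon}[\omega(\hat g_{uv})]^+$.*

*(ii) For any two admissible pairs,*
$$\|\bar p-\bar p'\|_1\le C_1L^2\sum_{\mathcal P}\frac{|\zeta(\hat g_{uv})-\zeta(\hat g'_{uv})|}{1+h_{uv}}.$$

We prove Lemma 2 in Section 3.4. To deduce Theorem 1, let the clairvoyant scheduler use sets $y(t)$, have backlogs $U^*(t)$, and deliver $J^*$ packets. Conservation and summation by parts give
$$\begin{aligned}
J^*&=\sum_t\sum_{(u,v)\in y(t)}(\bar p_v(t)-\bar p_u(t))-\sum_t\langle\bar p(t),\Delta U^*(t)\rangle\\
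&\le e^{5\epsilon}\sum_t\sum_{e\in y(t)}[\omega(\hat g_e(t))]^++B\sum_t\|\Delta\bar p(t)\|_1 .
\end{aligned}$$
By (ii), (2) and the choice of $c_{uv}$, the last term is at most $F$.

Let $W$ be the total weight of the sets $x(t)$, including SU values. Deleting the PU links of nonpositive weight from $y(t)$ leaves a feasible set. The maximum-weight rule therefore gives
$$R_B^*(T)\le e^{5\epsilon}(W+F).$$
At most $Nq/2$ deliveries are place-holders, so Lemma 1 gives
$$R(T)\ge(1-\eta)(W+F)-A_0-Nq/2 .$$
Since $(1-\eta)e^{-5\epsilon}\ge1-6\epsilon$, the first claim follows. Running the algorithm with $\epsilon/6$ gives the second. ∎

### 3.4 Proof of Lemma 2

We construct a random vector $p$ and set $\bar p=\mathbb Ep$. The randomness appears only in the analysis. Below, $C$ denotes absolute constants.

A *record* in a list is an entry smaller than all earlier entries. Among $m\le N$ independent uniform variables, the record indicators are independent with means $1,1/2,\dots,1/m$. Hence $\mathbb E\,2^{\#\text{records}}=m+1$, and
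$$\Pr(\#\text{records}\ge j)\le2N2^{-j}. \tag{6}$$

**Step 1: a random hierarchy.** Give each relay $v$ a label $X_v$ and each layer $i$ a label $Y_i$, all independent and uniform on $[0,1]$. From each layer, list the $Y$-labels going left and going right. Condition on the event that all these lists have at most $3L$ records. By (6), this event has probability at least $1/2$. The $X$-labels are unaffected.

Put $\tau_v=\min(X_v,Y_{\ell(v)})$, and write $u\prec v$ if $(\tau_u,X_u)$ precedes $(\tau_v,X_v)$ lexicographically. Let $I(v)$ be the maximal interval of layers containing $\ell(v)$ on which $Y\ge\tau_v$. Call $u$ an *ancestor* of $v$ if $u\prec v$ and $\ell(v)\in I(u)$. The nodes $s$ and $d$ are ancestors of every relay.

If $u\prec v$ and $I(u)$ meets $I(v)$, then $I(v)\subseteq I(u)$ by maximality, so $u$ is an ancestor of $v$. It follows that a relay and its ancestors form a *chain*, in which the ancestors of each relay are exactly the earlier members.

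The endpoints of every PU link lie on a common chain. Indeed, if $uv\in E$ and $u\prec v$, then $Y_{\ell(v)}\ge\tau_v\ge\tau_u$, so $\ell(v)\in I(u)$.

**Step 2: interpolation.** Set $p_s=0$ and $p_d=1$, and process the relays in the order $\prec$. If $v$ has an ancestor of equal price, copy that ancestor's value of $p$.

Otherwise call $v$ a *splitter*. Let $a$ and $b$ be ancestors nearest in price below and above $v$. We say that $v$ splits the interval $(\pi_a,\pi_b)$. Taking minima over ancestors $u$ of $v$, put
$$z^-=\min_{\pi_u<\pi_v}\zeta(\hat g_{uv}),\qquad z^+=\min_{\pi_u>\pi_v}\zeta(\hat g_{vu}),\qquad p_v=\frac{z^+p_a+z^-p_b}{z^-+z^+}. \tag{7}$$
By induction, $p$ is an increasing function of $\pi$ on each chain. Choices among tied ancestors therefore do not matter.

Let $x^-=\pi_v-\pi_a$ and $x^+=\pi_b-\pi_v$. Admissibility gives
$$(1+\eta)^{-2}\le z^\pm/\zeta(x^\pm)\le(1-\eta)^{-2}. \tag{8}$$

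A *cell* of a chain is an open interval between consecutive distinct prices on it. Its *shadow length* is the corresponding difference of $p$. Its *depth* is the number of splits that produced it from $(0,1)$.

**Step 3: cells have small depth.** Fix $\pi$, and break ties in price by a fixed rule. For each interval of layers and each number $z$ that is not a price, form two lists. One contains the relays of those layers priced above $z$, and the other those priced below $z$, both ordered away from $z$. There are at most $4N^3$ lists. Let $K$ be the largest number of $X$-records in any of them. By (6),
$$\Pr(K\ge j)\le2^{4L-j}.$$

Take such a point $z$ in a cell of the chain of $v$, and let $a$ be one of the splitters that produced this cell. No ancestor of $a$ has a price between $z$ and $\pi_a$ inclusive. There are two cases.

- If $\tau_a=X_a$, every relay in the layers $I(a)$ with a smaller $X$-label is an ancestor of $a$. So $a$ is a record in a list for $I(a)$ and $z$.
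- If $\tau_a=Y_{\ell(a)}$, the same holds with the single layer $\ell(a)$ in place of $I(a)$. This layer minimizes $Y$ on $I(a)$, so it is determined by $I(a)$.

The intervals $I(a)$ are nested and contain $\ell(v)$. Each of their ends is at the boundary or next to a $Y$-record seen from $\ell(v)$. There are thus at most $6L+1\le7L$ such intervals, each accounting for four lists. Every cell has depth at most $28LK=nK/(20L)$.

Put $\Xi=\exp([K-20L]^+/10)$. Summing the tail bound gives
$$\mathbb E[\Xi\,\mathbf 1_{\{K>20L\}}]\le2^{1-16L},\qquad \mathbb E\,\Xi\le1+\epsilon. \tag{9}$$

**Step 4: proof of (i).** Suppose a cell of length $x$ splits into lengths $x^\pm=\beta^\pm x$. Since $\sum_\pm(\beta^\pm)^{1-\alpha}\le2^\alpha\le1+\alpha$,
$$\sum_\pm\frac{\beta^\pm}{\rho(x^\pm)}\le1+2^\alpha\epsilon x^{-\alpha}\le\frac{1+\alpha(1-\rho(x))}{\rho(x)}.$$
Convexity of $y\mapsto y^{-2}$ then gives
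$$\zeta(x^-)+\zeta(x^+)\ge\zeta(x)\,e^{-2\alpha(1-\rho(x))}.$$
By (7) and (8), one split multiplies the ratio of shadow length to $\zeta(\text{length})$ by at most
$$e^{5\eta+2\alpha(1-\rho(x))}=e^{(\epsilon+1-\rho(x))/n}.$$

This ratio starts at $(1+\epsilon)^2$, and $1-\rho$ increases as cells shrink. By Step 3, a cell of length $x$ has shadow length at most
$$e^{3\epsilon}\,\Xi\,e^{1-\rho(x)}\zeta(x)\le e^{3\epsilon}\,\Xi\,\omega(x), \tag{10}$$
where we used $\rho e^{1-\rho}\le1$.

Now let $(u,v)$ be a PU link. If $g_{uv}\le0$, then $p_v\le p_u$. Otherwise, sum (10) over the cells between $\pi_u$ and $\pi_v$ on a common chain. Since $\rho$ is increasing,
$$p_v-p_u\le e^{3\epsilon}\,\Xi\,\omega(g_{uv})\le e^{3\epsilon}(1+\eta)^2\,\Xi\,\omega(\hat g_{uv}).$$
Taking expectations and using (9) proves (i).

**Step 5: a path between admissible pairs.** Interpolate $\pi$ linearly. Interpolate each quote linearly, and clip it to the interval with endpoints $g/(1+\eta)$ and $g/(1-\eta)$. The resulting path is admissible and piecewise linear.

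Each quote is monotone along the path. If $g$ and the unclipped quote move in the same direction, the clipped quote is the median of three functions monotone in that direction. If they move in opposite directions, no clipping occurs.

For fixed labels, $p$ is continuous along the path, by induction in the order $\prec$. Near a point where $v$ is a splitter, its sets of lower and higher ancestors are constant. In (7), $p_a$ is the maximum of $p$ on the first set and $p_b$ is the minimum on the second, so $p_v$ is continuous. Where $v$ ties with an ancestor $a$, continuity follows from (10), which bounds $|p_v-p_a|$ by a fixed multiple of $|\pi_v-\pi_a|$ because $K\le N$.

The weak order of the prices changes at finitely many points. Elsewhere $p$ is locally Lipschitz. We may therefore bound its total change by integrating its derivative $\dot p$.

**Step 6: proof of (ii).** Write $\zeta_{uv}=\zeta(\hat g_{uv})$, and fix a point of the path at which all derivatives exist. For a non-splitter, $\dot p_v$ equals the derivative at a tied ancestor. For a splitter, $\dot p_v$ is a convex combination of $\dot p_a$ and $\dot p_b$, plus a term $r_v$ with
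$$|r_v|\le\frac{p_b-p_a}{z^-+z^+}\big(|\dot z^-|+|\dot z^+|\big)\le C\,\Xi\sum_{u\text{ ancestor of }v}|\dot\zeta_{uv}|.$$
Here we used (8), (10) and $\zeta(x/2)\ge\zeta(x)/4$.

When this recursion is unrolled, $r_v$ enters each derivative with a coefficient in $[0,1]$. It affects only relays in the layers $I(v)$ whose prices lie in $(\pi_a,\pi_b)$. Indeed, $a$ and $b$ are ancestors of every descendant of $v$, so a descendant priced outside this interval never interpolates from a node priced inside it. Let $N_v$ be the number of relays in these layers and this price interval, with $N_v=0$ for non-splitters. Then
$$\|\dot p\|_1\le C\,\Xi\sum_vN_v\sum_{u\text{ ancestor of }v}|\dot\zeta_{uv}|. \tag{11}$$

All relays counted by $N_v$ have $X$-label at least $\tau_v$. Otherwise one of them would be an ancestor of $v$ priced inside $(\pi_a,\pi_b)$.

At most $N^4$ nonempty sets of relays are defined by an interval of layers and an interval of prices. Such a set of size $m$ has all labels above $20L/m$ with probability at most $e^{-20L}$. Hence, outside an event of probability $2^{-16L}$,
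$$N_v\le20L\min(N,1/\tau_v)\qquad\text{for all }v.$$

Before the conditioning in Step 1, each $\tau_v$ has density at most $2$, so $\mathbb E\min(N,1/\tau_v)\le2L$. If $h_{uv}=h\ge2$, then $u$ can be an ancestor of $v$ only if the $h-1$ intermediate layers have $Y\ge\tau_u$. That event is independent of $\tau_v$ and has probability at most $\int_0^12(1-z)^{h-1}dz=2/h$. The conditioning at most doubles a nonnegative expectation. Using (9) on the exceptional events, we obtain
$$\mathbb E\big[\Xi\,N_v\mathbf 1_{\{u\text{ ancestor of }v\}}\big]\le\frac{CL^2}{1+h_{uv}}+3N2^{-16L}\le\frac{C'L^2}{1+h_{uv}}.$$

Take expectations in (11) and integrate along the path. Each $\zeta_{uv}$ is monotone, so (ii) follows. ∎

## 4. Lower Bounds for the CRN

### 4.1 Main Results

The *local density* of $G$ is
$$D=\max_{v\in V,\ r\in\{1,2,\dots\}}\frac{|\{u:\operatorname{dist}_G(u,v)\le r\}|}{r}.$$

**Theorem 2.** *In the model of Section 2, there is an absolute constant $c>0$ such that, for $0<\epsilon\le1/200$:*

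*(a) If $G$ contains a clique on $k$ relays, then $q^*(G,B,\epsilon)\ge cBk/\epsilon$.*

*(b) For every $G$, $\ q^*(G,B,\epsilon)\ge cBD^{1/3}$.*

*(c) If $G$ contains a $k\times k$ grid, then $q^*(G,B,\epsilon)\ge cBk$.*

*The proofs use SU values in $[0,1]$ and no conflicts other than a shared relay.*

Feige [15] proved that an $N$-vertex graph of local density $D$ has bandwidth $O(D\log^{3.5}N\sqrt{\log\log N})$. Thus $w=O(D\log^42N)$, and Theorems 1 and 2(b) give the following.

**Corollary 1.** *For every $G$, every $B\ge1$ and $0<\epsilon\le1/200$,*
$$c'\left(\frac{w}{\log^42N}\right)^{1/3}\le\frac{q^*(G,B,\epsilon)}{B}\le\frac{Cw}{\epsilon}\log^8\frac{2N}\epsilon .$$
*For fixed $\epsilon$ in this range, a family of relay graphs has overhead $q^*/B$ polylogarithmic in $N$ if and only if it has polylogarithmic width.*

*Remark 3 (Tight Cases).* Consider a corridor whose layers are $k$-cliques, with consecutive layers fully joined. Whatever its length, its overhead is $k/\epsilon$ up to powers of $\log(2N/\epsilon)$. At fixed $\epsilon$, the overhead of a square grid is $\sqrt N$ up to logarithms. On the complete graph, the order $N/\epsilon$ obtained in [1] for static channels is necessary under arbitrary variation.

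### 4.2 Proof of Theorem 2

The input is generated from random prices $\pi\in[0,1]^V$, with $\pi_s=0$ and $\pi_d=1$, which change between slots. To *offer* a PU link $(u,v)$ is to present a slot in which only two links are available: $(u,v)$, and the SU link of one of its relays, with value $[\pi_v-\pi_u]^+$.

The input consists of rounds of bounded length. The *gain* of a scheduler is $\sum\langle U,\Delta\pi\rangle$, summed over all price changes.

**Lemma 3.** *Suppose the expected total SU value offered per round is at most $\Theta$. Suppose also that a clairvoyant scheduler with buffers $B$ has expected gain at least $\Gamma$ per round, uses only PU links with $\pi_v\ge\pi_u$, and otherwise takes the SU link. Then every finite-buffer online scheduler satisfying (1) has lower limiting expected gain per round at least $(1-\epsilon)\Gamma-\epsilon\Theta$.*

*Proof.* In a slot with SU value $\theta$, any scheduler earns at most $\theta-\langle\pi,\Delta U\rangle$. Equality holds for the stated clairvoyant scheduler. Summing by parts, utility is at most the offered value plus the gain, with equality up to $NB$ for the clairvoyant scheduler. Substitute into (1), take expectations, and divide by the number of rounds. ∎

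All constructions use the Markov chain on $\{1,\dots,M\}$, $M\ge2$, with
$$\Pr(j\to j+1)=\Pr(j+1\to j)=j(M-j)/M^2,$$
which otherwise stays in place. We start it in its uniform stationary distribution. It then steps up with probability $(M^2-1)/(6M^2)\ge1/8$. Its drift at $j$ is $(M-2j+1)/M^2$, which is at most $1/M$ in absolute value.

**The construction for (a) and (b).** Suppose we have $k$ disjoint *groups* of $m$ relays and a further disjoint *hub* $Z$. All relays in a group share a price.

A *transfer* is a fixed sequence of offers that allows $Bm$ packets to move from a full group to an empty one through the empty hub, using buffers $B$. During a transfer, the hub has the price of the sending group. We require the total offered value to be $Bm$ times the positive part of the price difference, and no hop to lower the price when that difference is nonnegative. The sender may also be $s$, and the receiver may be $d$.

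Set $M=\lfloor k/(100\epsilon)\rfloor\ge2k$ and $\delta=1/M$. Each group's price is $\delta$ times an independent copy of the chain. In each round, sort the groups by increasing price as $S_1,\dots,S_k$, and put $S_{k+1}=d$. Offer the transfer $s\to S_1$. Then, for $i=1,\dots,k$:

1. offer the transfer $S_i\to S_{i+1}$;
2. advance the chain of $S_i$ by one step;
3. offer the same transfer again.

The clairvoyant scheduler carries $Bm$ packets through the round. It uses the second offer when $S_i$ steps up and began the round tied with no other group. Otherwise it uses the first. It never moves a packet to a lower price.

Given its own price, a group is untied with probability at least $1/2$. So we may take $\Gamma=Bmk\delta/16$. The offered value is at most $Bm(2+k\delta)$, so we may take $\Theta=2.5Bm$. Since $k\delta\ge100\epsilon$, Lemma 3 requires an online gain of at least $Bmk\delta/27$ per round.

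An online scheduler cannot foresee a step, so it gains at most $q\delta^2$ in expectation per group relay per round. The hub price varies by at most $2+2k\delta\le3$ per round. Hence
$$q\,(km\delta^2+3|Z|)\ge Bmk\delta/27. \tag{12}$$

**Proof of (a).** Take the clique's relays as singleton groups, with no hub. A transfer offers the direct link $B$ times. Then (12) gives $q\ge BM/27\ge Bk/(5400\epsilon)$.

**Proof of (b).** It suffices to treat $\epsilon=1/200$. Put $k=\lfloor D^{1/3}\rfloor$. If $k<4$, apply (a) to a single relay.

Otherwise take a ball of radius $r$ with $Dr$ relays, and a breadth-first spanning tree rooted at its center. Cut $k$ consecutive blocks of size $\lfloor Dr/k\rfloor$ from a preorder listing of the tree. Let $Z$ be the union of the root paths of the blocks' first nodes, so $|Z|\le2kr$. Each group consists of the first
$$m=\lfloor Dr/k\rfloor-|Z|\ge k^2r/2$$
non-hub nodes of a block. Every tree ancestor of a group member lies in the same group or in $Z$.

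A transfer empties the sending group in preorder and fills the receiving group in reverse preorder. It moves $B$ packets at a time along tree paths, whose interior nodes are then empty. The nodes $s$ and $d$ connect through the root. Each path changes price only on entering the receiver, as required.

Here $\delta=1/(2k)$, so (12) gives $q\,(m/(4k)+6kr)\ge Bm/54$. Therefore $q\ge Bk/702$.

**Proof of (c).** By (a) for bounded sizes, and after renaming $k$, it suffices to treat the grid with columns $0\le x\le4k+1$ and rows $-k\le y\le3k$, where $k\ge2$. Run one chain $\xi$ with $M=k$. Give node $(x,y)$ the *level*
$$\left\lfloor\frac{x+\min([y]^+,2\xi)}2\right\rfloor,$$
and a price equal to its level divided by $3k$.

Each level from $k$ to $2k$ is a connected band with two nodes in every row. Prices in the *fixed zone* $y<0$ never change. In the *moving zone* $y>2k$, every level rises by one when $\xi$ steps up.

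A *mixing phase* repeatedly offers all links between adjacent relays of equal price. Its SU values are zero. If it is long enough, it permits any rearrangement of packets within each band, by shifting packets along paths.

A round consists of a mixing phase, one step of $\xi$, and another mixing phase. It ends with $2kB$ offers from band $2k$ to $d$ and $2kB$ offers from $s$ to band $k$, each followed by a mixing phase. Thus $\Theta=4kB/3$.

After a finite initial loading, the clairvoyant scheduler begins each round with the fixed zone of bands $k,\dots,2k-1$ full. If $\xi$ is about to rise, it moves these $2k^2B$ packets to the moving zone. After the step it returns them to the fixed zone, delivers band $2k$, and refills band $k$. Otherwise it moves nothing. So we may take $\Gamma=kB/12$.

In one step, rows $y\le2\xi-2$ keep their levels, and rows $y\ge2\xi+2$ change level by $\Delta\xi$. The other three rows change level by at most one. The expected online gain per round is therefore at most
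$$q\,\frac{4k+2}{3k}\Big(3k\cdot\frac1k+3\Big)\le10q.$$
Lemma 3 gives $q\ge kB/140$. ∎

*Remark 4 (Quadratic Backlog).* In (a), the expected online gain per round is at most $\delta^2\,\mathbb E\sum_vU_v$, with each $U_v$ measured at its own step. A backlog varies by at most $2B$ within a round. So the time-average expected total backlog is at least $Bk(M/27-2)$, while the clairvoyant scheduler above never holds more than $B$ packets. On the complete graph this is $\Omega(BN^2/\epsilon)$ once $N/\epsilon$ is large.

## 5. Multiple Flows and Fixed Routes

Suppose several PU flows share the network. Flow $f$ has its own endpoints, its own queues, a value $a_f>0$ per delivered packet, and a relay graph with $N_f$ nodes and width $w_f$. A feasible set now specifies the flow carried by each PU link. The benchmark may store $B_f$ packets of flow $f$ at each of that flow's relays.

**Theorem 3.** *For $0<\epsilon\le1/2$, a deterministic online scheduler satisfies (1) for the total weighted utility, using buffers*
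$$O\!\left(\frac{B_fw_f}{\epsilon}\log^8\frac{2N_f}\epsilon\right)$$
*for flow $f$ at each of its relays.*

*Proof.* Run one controller (3) per flow, with parameter $\epsilon/6$. Multiply the link weights of flow $f$ by $a_f$, and choose a single maximum-weight set.

Proposition 1, Lemma 1 and the bound on $J^*$ hold separately for each flow, since none of them uses maximality of the schedule. Multiply the last two by $a_f$ and sum over $f$. The maximum-weight comparison in Section 3.3 then completes the proof. ∎

In the fixed multi-path structure of [1], each route has its own queues and can be treated as a flow of width one. A route with $H$ relays therefore needs buffers $O(B\epsilon^{-1}\log^8(2H/\epsilon))$. This bound does not depend on the number of routes, the size of the network or the interference pattern.

## 6. Conclusions and Future Works

Under arbitrary channel variation, the memory needed to compete with a clairvoyant scheduler grows polynomially with the width of the relay graph and at most polylogarithmically with its length. Our bounds agree up to logarithms on fully connected corridors and, at fixed $\epsilon$, on square grids.

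For an individual graph, they leave a gap between $w^{1/3}$ and $w$. Other open questions are the correct power of the logarithm, a distributed version of controller (3), and the addition of a minimum-rate guarantee for the PU.
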